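# Limit-Preserving Acceleration of Alternating Projections: A Nonlinear Newman–Rivlin Theorem and Sharp Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near a clean intersection of two manifolds, alternating projections (AP) select one point of the intersection. They reach it to accuracy $\varepsilon$ in order $\theta^{-2}\log(1/\varepsilon)$ steps, where $\theta$ is the Friedrichs angle. Accelerated variants converge faster, but need not converge to the same point. We show that, for analytic manifolds, the AP limit itself can be computed with $O(\theta^{-1}\log(1/\varepsilon))$ projections. The bound is independent of the dimension and holds on a tube of radius proportional to $\theta$, which is the optimal order. As $\varepsilon\downarrow0$, the factor per AP evaluation is $(1-\sin\theta)/(1+\sin\theta)$, which is optimal already for subspaces. The main tool is a nonlinear Newman–Rivlin theorem: the $n$th iterate of a slowly moving analytic iteration is, up to an error $e^{-m^2/4n}$, a universal affine combination of its first $m$ iterates. Finite smoothness cannot replace analyticity. If only $\nu$ derivatives are bounded, every algorithm needs order $\nu^{-1}\theta^{-2}\log(1/\varepsilon)$ projections to find the limit, even in $\mathbb R^3$.

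## 1. Introduction

Let $\mathcal M_1,\mathcal M_2$ be submanifolds of a finite-dimensional Euclidean space $\mathcal E$, with metric projections $P_1,P_2$ and intersection $\mathcal M$. The AP map and its limiting map are
$$
S=P_1P_2,\qquad \Psi(y)=\lim_{k\to\infty}S^k(y).
$$
Near a clean intersection, the limit exists and belongs to $\mathcal M$ [1, 11]. Chen, He, and Huang [3] showed that $\Psi$ is smooth and induces a retraction on $\mathcal M$. If the Friedrichs angle is $\theta$, the local convergence factor is $\rho=\cos^2\theta$, so $\Psi$ is expensive to evaluate at small angles.

Faster iterations are available if any point of $\mathcal M$ will do. The generalized alternating projections of Fält and Giselsson [4] have local factor
$$
r_F=\frac{1-\sin\theta}{1+\sin\theta}.
$$
Zheng and Chen [16] study polynomial acceleration and its effect on the limit. For a polynomial $p(\lambda)=\sum_ja_j\lambda^j$ with $p(1)=1$, one of their methods iterates the affine combination
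$$
G_p(y)=\sum_j a_jS^j(y). \tag{1.1}
$$
Chebyshev polynomials of large degree give spectral factors approaching $r_F$, and the new limiting map has the same derivative as $\Psi$ on $\mathcal M$. They point out two limitations. The limiting maps may differ away from $\mathcal M$. Also, their neighborhoods and prefactors may depend on the degree, so the cost $O(\theta^{-1})$ remains a spectral prediction.

This raises the question whether AP can be accelerated without changing its limit at all. For subspaces, $\Psi$ is the orthogonal projection onto $\mathcal M$, and there is no difficulty. For curved manifolds, each step contributes to a drift along $\mathcal M$, so $\Psi(y)$ depends on the whole orbit. A faster method must account for steps that it never takes.

Our approach starts from the theorem of Newman and Rivlin [12] that $\lambda^n$ is approximated on $[-1,1]$ by a polynomial of degree about $\sqrt n$. We use its random-walk form [2, 13]. For a symmetric linear contraction, it says that about $\sqrt n$ iterates determine the $n$th. The coefficients of this polynomial are exponentially large, so estimating the nonlinear terms of (1.1) one at a time gives an exponentially small neighborhood.

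Related methods address parts of this difficulty. Regularized nonlinear acceleration [14] limits the size of the coefficients and treats the nonlinearity as a perturbation. Vector extrapolation [15] has a well-developed asymptotic theory for sequences with exponential expansions. Projective integration [6] skips steps by exploiting a separation of time scales. We need an estimate that is uniform in the degree and the dimension and allows the spectrum to fill $[0,1]$. To obtain it, we show that the nonlinear orbit is itself a superposition of geometric sequences, with ratios concentrated near $[-1,1]$. Each of these is extrapolated correctly.

With $R$ denoting the radius of analyticity in Assumption 2.1, the results are the following.

(i) *A nonlinear Newman–Rivlin theorem.* For an explicit polynomial $p_{n,m}$ of degree at most $m$, and every $y\in\mathcal M_1$ with $\operatorname{dist}(y,\mathcal M_2)\le cR/n$ and $\|S(y)-y\|\le cRn^{-3/2}$,
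$$
\|S^n(y)-G_{p_{n,m}}(y)\|\le Re^{-m^2/4n}.
$$
This follows from a theorem on general analytic maps (Theorems 3.1 and 4.1). Consequently, the $n$th point of an AP orbit with bounded total gap can be computed with $O(\sqrt{n\log(n/\varepsilon)})$ projections. No assumption on the intersection is needed (Theorem 4.2).

(ii) *The exact limit at the Chebyshev rate.* Let $y$ lie within $R\sin\theta/64$ of a clean intersection, and put $L=\log(1/\varepsilon)$. Then $\Psi(y)$ can be computed to accuracy $\varepsilon R$ with
$$
\frac{L}{\log(1/r_F)}+O\!\left(\theta^{-1}\sqrt{L\log(L/\theta)}\right)
$$
AP evaluations (Theorem 5.1). The leading term is optimal, including its constant, and so is the order of the radius.

(iii) *Impossibility under finite smoothness.* If only $\nu$ derivatives are bounded, no deterministic or randomized method for computing $\Psi$ improves on ordinary AP by more than a factor $O(\nu)$ at high accuracy (Theorem 6.1).

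Section 2 collects preliminary estimates, and Section 3 proves the general theorem. Sections 4 and 5 apply it to the iterates and the limit of AP. Section 6 gives the lower bounds. The main text assumes exact arithmetic. Appendix A gives a variant that needs only polylogarithmically many digits, at a polylogarithmic increase in cost.

## 2. Geometric and polynomial preliminaries

Euclidean spaces are complexified with the Hermitian norm, and $J^*$ is the adjoint of $J$. The constant $C$ and the constants implicit in $O(\cdot)$ are absolute. We count an application of $S$, or a single additional projection, as one AP evaluation.

### 2.1. Analytic manifolds and AP orbits

**Assumption 2.1 (Radius of analyticity).** Each $\mathcal M_i$ is a closed embedded analytic submanifold. For every $p\in\mathcal M_i$, the projection $P_i$ is single-valued on the real ball $\|x-p\|<R$. It extends holomorphically to the complex ball of the same radius, where $\|P_i(x)-p\|\le2R$.

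Compact analytic submanifolds satisfy this assumption for some $R>0$. It is in force in Sections 2.1, 4, and 5. In all proofs we rescale so that $R=1$.

The manifolds then have reach at least one. Federer's estimates [5, Theorems 4.8 and 4.18] give, for $z,z'\in\mathcal M_i$ and real $x,x'$ within distance $t<1$ of $\mathcal M_i$,
$$
\begin{gathered}
\|x-z\|^2\ge\|x-P_ix\|^2+(1-t)\|P_ix-z\|^2,\\
\|P_ix-P_ix'\|\le\frac{\|x-x'\|}{1-t},\qquad
\operatorname{dist}(z'-z,T_z\mathcal M_i)\le\tfrac12\|z'-z\|^2 .
\end{gathered}\tag{2.1}
$$
For $y\in\mathcal M_1$, define the gap, the step length, and the distance to the intersection by
$$
g(y)=\operatorname{dist}(y,\mathcal M_2),\qquad s(y)=\|S(y)-y\|,\qquad d(y)=\operatorname{dist}(y,\mathcal M).
$$
Their values along an orbit $y_k=S^k(y)$ are written $g_k,s_k,d_k$.

**Lemma 2.2 (One AP step).** *Let $R=1$, and let $y,y'\in\mathcal M_1$ have gaps at most $1/2$. Then $g(Sy)\le g(y)$, $s(y)\le2g(y)$, and*
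$$
s(y)^2\le2\bigl(g(y)^2-g(Sy)^2\bigr), \tag{2.2}
$$
$$
\|Sy-Sy'\|\le e^{3\max\{g(y),g(y')\}}\|y-y'\|. \tag{2.3}
$$
*If $\mathcal M\ne\varnothing$, then also*
$$
d(Sy)^2\le e^{3g(y)}\bigl(d(y)^2-g(y)^2\bigr). \tag{2.4}
$$

*Proof.* Put $b=P_2y$. Then $g(Sy)\le\|b-Sy\|\le\|b-y\|=g(y)$, which gives the first two claims. The first inequality of (2.1), with $i=1$, $x=b$, and $z=y$, gives (2.2). For (2.3), apply the Lipschitz bound twice and use $(1-t)^{-2}\le e^{3t}$ on $[0,1/2]$. For (2.4), apply the first inequality twice, with $z$ a point of $\mathcal M$ nearest to $y$. ∎

### 2.2. The Newman–Rivlin polynomial

Let $T_j$ be the Chebyshev polynomial with $T_j(\cos z)=\cos jz$. For $\lambda=\cos z\in\mathbb C$, set
$$
\gamma(\lambda)=|\operatorname{Im}z|,\qquad
\alpha(\lambda)=\frac{|1+\lambda|+|1-\lambda|}{2}=\cosh\gamma(\lambda).
$$
The level sets of $\gamma$ are the ellipses with foci $\pm1$. We have $\alpha(\lambda)\ge\max\{1,|\lambda|\}$ and $|T_j(\lambda)|\le\cosh(j\gamma(\lambda))$.

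Let $Y$ be a sum of $n$ independent uniform signs, and define
$$
p_{n,m}(\lambda)=\mathbb E\bigl[T_{|Y|}(\lambda)\mathbf 1_{|Y|\le m}\bigr]+\mathbb P(|Y|>m).
$$
This polynomial has degree at most $\min\{m,n\}$ and satisfies $p_{n,m}(1)=1$.

**Lemma 2.3 (Error in the complex plane).** *For every $\lambda\in\mathbb C$,*
$$
|\lambda^n-p_{n,m}(\lambda)|\le3e^{-m^2/4n}\alpha(\lambda)^{2n}.
$$

*Proof.* We have $\lambda^n=\mathbb E\cos(Yz)=\mathbb E\,T_{|Y|}(\lambda)$. By the symmetry of $Y$, the error is at most $2\mathbb E[e^{\gamma Y}\mathbf 1_{|Y|>m}]$. The Cauchy–Schwarz and Hoeffding inequalities bound this by $2\sqrt2\,e^{-m^2/4n}(\cosh2\gamma)^{n/2}$. Finally, $\cosh2\gamma=2\alpha^2-1\le\alpha^4$. ∎

## 3. A nonlinear Newman–Rivlin theorem

Fix $n\ge1$ and a linear map $J:\mathcal E\to\mathcal F$ between Euclidean spaces with $\|J\|\le1$. Put
$$
A=I-J^*J,\qquad \Omega=(I+nJ^*J)^{1/2}.
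$$
The theorem allows two nonlinear terms. The one that enters through $J^*$ may be larger than the other by a factor $\sqrt n$. This is what later gives a tube of radius $\theta$ rather than $\theta^2$.

**Theorem 3.1 (Extrapolation of an analytic iteration).** *There is an absolute constant $c_0>0$ with the following property. Let $r>0$, and let*
$$
F(x)=Ax+J^*q(x)+f(x),
$$
*where*

(i) *$q$ is holomorphic on $\{\|x\|<r\}$, with $q(0)=0$ and $\|q\|\le c_0r/\sqrt n$;*

(ii) *$f$ is holomorphic on $\{\|\Omega x\|<r\}$, with $\|f\|\le c_0r/n$.*

*Then $x_k=F^k(0)$ is defined for $k\le n$. For every $m\ge0$, writing $p_{n,m}(\lambda)=\sum_ja_j\lambda^j$, we have*
$$
\Bigl\|x_n-\sum_ja_jx_j\Bigr\|\le re^{-m^2/4n}.
$$

We prove this by solving the recurrence in a weighted algebra of Wiener type. Two lemmas show that analytic maps and the linear solution operator act boundedly on that algebra.

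### 3.1. Superpositions of geometric sequences

Put $\omega(\lambda)=(1+n|1-\lambda|)^{1/2}$, so that $\Omega=\omega(A)$. For a sequence $x=(x_k)_{0\le k\le n}$ of complex vectors and $t\in\{0,1\}$, define
$$
\|x\|_{(t)}=\inf\Bigl\{\sum_i\alpha(\lambda_i)^{2n}\omega(\lambda_i)^t\|v_i\|:\ x_k=\sum_i\lambda_i^kv_i\ \text{ for }0\le k\le n\Bigr\}.
$$
The sums are finite, and $0^0=1$. Representations exist by Vandermonde interpolation, and
$$
\max_k\|x_k\|\le\|x\|_{(0)}\le\|x\|_{(1)}.
$$
Thus these are norms on a finite-dimensional space, and the triangle inequality extends to series and integrals. Maps act on sequences term by term.

**Lemma 3.2 (Composition).** *Let $H$ be holomorphic with $\|H\|\le M$ on the ball of radius $r$ about $0$. If $\|x\|_{(t)},\|x'\|_{(t)}\le r/6$, then*
$$
\|H(x)\|_{(t)}\le2M,\qquad \|H(x)-H(x')\|_{(t)}\le\frac{10M}{r}\|x-x'\|_{(t)}.
$$

*Proof.* Write $\lambda_\pm=(1\pm\lambda)/2$, so that $\alpha(\lambda)=|\lambda_+|+|\lambda_-|$. The identities
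$$
(\lambda\mu)_+=\lambda_+\mu_++\lambda_-\mu_-,\qquad
(\lambda\mu)_-=\lambda_+\mu_-+\lambda_-\mu_+
$$
give $\alpha(\lambda\mu)\le\alpha(\lambda)\alpha(\mu)$. Likewise, $|1-\lambda\mu|\le|1-\lambda|+|1-\mu|+|1-\lambda||1-\mu|$ gives $\omega(\lambda\mu)\le\omega(\lambda)\omega(\mu)$. Multiplying representations therefore shows that every $j$-linear map $B$ satisfies
$$
\|B(x^1,\dots,x^j)\|_{(t)}\le\|B\|\prod_i\|x^i\|_{(t)}.
$$
By Cauchy's estimate and polarization, $H(x)=\sum_{j\ge0}B_j(x,\dots,x)$ with $\|B_j\|\le(j^j/j!)Mr^{-j}\le M(e/r)^j$. Summing this series gives the first bound. Telescoping each of its terms gives the second. ∎

### 3.2. The linear recurrence

The solution of $x_{k+1}=Ax_k+w_k$ with $x_0=0$ is
$$
(\mathcal Dw)_k=\sum_{j<k}A^{k-1-j}w_j.
$$
We measure it in the norm $\|x\|_*=\|x\|_{(1)}+\sqrt n\,\|Jx\|_{(0)}$. Since $\Omega x=\Omega^{-1}x+n\Omega^{-1}J^*(Jx)$ and $\|\sqrt n\,\Omega^{-1}J^*\|\le1$,
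$$
\|\Omega x\|_{(0)}\le\|x\|_*. \tag{3.1}
$$

**Lemma 3.3 (Solution operator).** *There is an absolute constant $C_1\ge1$ such that, for all sequences $w$ and $u$ with $u_0=0$,*
$$
\|\mathcal Dw\|_*\le C_1n\|w\|_{(0)},\qquad
\|\mathcal DJ^*u\|_*\le C_1\sqrt n\,\|u\|_{(1)}.
$$

*Proof.* Put $\tau=n^{-1/2}$ and $\mathcal R(\zeta)=(\zeta-A)^{-1}$.

*Resolvent estimates.* Let $\zeta=\cos z$, where $z=\phi+it$, $\phi\in[0,\pi]$, and $|t|\ge\tau$. Let $a=\cos\psi$ with $\psi\in[0,\pi/2]$. Then
$$
|\zeta-a|=2\Bigl|\sin\frac{z+\psi}2\Bigr|\,\Bigl|\sin\frac{z-\psi}2\Bigr|.
$$
We use $|\sin(x+iy)|^2=\sin^2x+\sinh^2y$ and $\tau^2\omega(\cos z)^2=\tau^2+2|\sin(z/2)|^2$. Since $(\phi+\psi)/2\le3\pi/4$, the first sine has modulus at least $\tau(\omega(\zeta)+\omega(a))/C$. The second has modulus at least $(\tau+|\phi-\psi|)/C$. Hence
$$
\frac{\omega(\zeta)+\omega(a)}{|\zeta-a|}\le\frac{C\sqrt n}{\tau+|\phi-\psi|}\le Cn. \tag{3.2}
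$$

Fix $\lambda\in\mathbb C$. If $\gamma(\lambda)\ge2\tau$, let $\mathcal C$ be the ellipse $\gamma=\tau$. Otherwise let it be the ellipse $\gamma=3\tau$. Parametrize it by $\zeta=\cos(\phi+it)$, $|\phi|\le\pi$, and put
$$
\kappa(\zeta)=|\zeta-\lambda|^{-1}+|\zeta-1|^{-1}.
$$
Expanding $v$ in an orthonormal eigenbasis of $A$ and using (3.2) gives
$$
\int_{-\pi}^{\pi}\|(\omega(\zeta)+\Omega)\mathcal R(\zeta)v\|^2\,d\phi\le Cn^{3/2}\|v\|^2.
$$
If $\cos z_0$ equals $\lambda$ or $1$, then $|\operatorname{Im}(z\pm z_0)|\ge\tau$ on $\mathcal C$. The identity
$$
\frac{2\sin z}{\cos z_0-\cos z}=\cot\frac{z+z_0}2+\cot\frac{z-z_0}2
$$
therefore gives $\int_{-\pi}^{\pi}\kappa^2|d\zeta/d\phi|^2\,d\phi\le C/\tau$. By the Cauchy–Schwarz inequality,
$$
\int_{\mathcal C}\|(\omega(\zeta)+\Omega)\mathcal R(\zeta)v\|\,\kappa(\zeta)\,|d\zeta|\le Cn\|v\|. \tag{3.3}
$$
We also have $\alpha(\zeta)^{2n}\le(\cosh3\tau)^{2n}\le e^9$ on $\mathcal C$.

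*First bound.* It suffices to treat $w_k=\lambda^kv$. The residue theorem gives
$$
(\mathcal Dw)_k=\frac1{2\pi i}\oint_{\mathcal C}\zeta^k\frac{\mathcal R(\zeta)v}{\zeta-\lambda}\,d\zeta+\bigl[\lambda^k\mathcal R(\lambda)v\bigr]. \tag{3.4}
$$
Here and below, the bracketed term is present only when $\lambda$ lies outside the contour. A sequence $(\zeta^kv')_k$ has $*$-norm at most $2\alpha(\zeta)^{2n}\|(\omega(\zeta)+\Omega)v'\|$. Applying (3.3) to the integral and (3.2) to the bracketed term gives $\|\mathcal Dw\|_*\le Cn\alpha(\lambda)^{2n}\|v\|$.

*Second bound.* Since $u_0=0$, the vectors in any representation of $u$ sum to zero. It therefore suffices to treat $u_k=(\lambda^k-1)v$, and to bound $\|\mathcal DJ^*u\|_*$ by $C\sqrt n\,W$, where $W=\alpha(\lambda)^{2n}\omega(\lambda)\|v\|$. By (3.4),
$$
(\mathcal DJ^*u)_k=\frac1{2\pi i}\oint_{\mathcal C}\zeta^kh(\zeta)\mathcal R(\zeta)J^*v\,d\zeta+\bigl[\lambda^k\mathcal R(\lambda)J^*v\bigr],
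$$
where
$$
h(\zeta)=\frac1{\zeta-\lambda}-\frac1{\zeta-1}=\frac{\lambda-1}{(\zeta-\lambda)(\zeta-1)}.
$$
This kernel satisfies
$$
\omega(\zeta)|h(\zeta)|\le\omega(\lambda)\kappa(\zeta). \tag{3.5}
$$
Indeed, if $|1-\zeta|\le|1-\lambda|$, use the first expression for $h$. Otherwise use the second, together with $|1-\lambda|/|1-\zeta|\le\omega(\lambda)^2/\omega(\zeta)^2\le\omega(\lambda)/\omega(\zeta)$.

Write $J^*v=\tau\Omega v'$ with $\|v'\|\le\|v\|$. Then (3.2), (3.3), and (3.5) give $\|\mathcal DJ^*u\|_{(1)}\le C\sqrt n\,W$.

For the other part of the norm, let $\widetilde{\mathcal R}$ be the resolvent of $I-JJ^*$. Then $J\mathcal R(\zeta)J^*=I+(1-\zeta)\widetilde{\mathcal R}(\zeta)$, so
$$
(J\mathcal DJ^*u)_k=u_k+\frac1{2\pi i}\oint_{\mathcal C}\zeta^k(1-\zeta)h(\zeta)\widetilde{\mathcal R}(\zeta)v\,d\zeta+\bigl[\lambda^k(1-\lambda)\widetilde{\mathcal R}(\lambda)v\bigr].
$$
By (3.5), $|1-\zeta||h(\zeta)|\le n^{-1}\omega(\lambda)\omega(\zeta)\kappa(\zeta)$. Estimate (3.3) also holds for $I-JJ^*$, so the integral has $(0)$-norm at most $CW$. The same bound holds for the bracketed term, by (3.2) and $|1-\lambda|\le\omega(\lambda)^2/n$. Since $\|u\|_{(0)}\le2W$, we obtain $\|J\mathcal DJ^*u\|_{(0)}\le CW$. ∎

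*Proof of Theorem 3.1.* Take $c_0=1/(40C_1)$. On the set of sequences with $x_0=0$ and $\|x\|_*\le r/6$, define
$$
\Phi(x)=\mathcal D\bigl(J^*q(x)+f(x)\bigr). \tag{3.6}
$$
Apply Lemma 3.2 to $q$ with $t=1$. By (3.1), it also applies to $f\circ\Omega^{-1}$ and the sequence $\Omega x$ with $t=0$. Since $q(x_0)=0$, Lemma 3.3 gives
$$
\|\Phi(x)\|_*\le4C_1c_0r\le\frac r6,\qquad
\|\Phi(x)-\Phi(x')\|_*\le\frac12\|x-x'\|_*.
$$
The fixed point of $\Phi$ satisfies $x_{k+1}=F(x_k)$, so it is the orbit of $0$. For any representation $x_k=\sum_i\lambda_i^kv_i$,
$$
x_n-\sum_ja_jx_j=\sum_i\bigl(\lambda_i^n-p_{n,m}(\lambda_i)\bigr)v_i.
$$
By Lemma 2.3, the left side has norm at most $3e^{-m^2/4n}\|x\|_{(0)}\le re^{-m^2/4n}$. ∎

**Remark 3.4 (General analytic maps).** Suppose $F$ is holomorphic and bounded by $2$ on the unit ball, and $DF(0)$ is real symmetric with spectrum in $[0,1]$. Take $q=0$ and $r=\beta/n$, with a small absolute constant $\beta$. Theorem 3.1 then applies whenever $\|F(0)\|\le\beta^2n^{-2}$. For AP, the term $J^*q$ allows steps as large as $n^{-3/2}$.

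## 4. Computing distant iterates of alternating projections

Nothing is assumed about the intersection in this section. It may be tangential, singular, or empty.

**Theorem 4.1 (One extrapolation step).** *There is an absolute constant $c_1\in(0,1)$ such that, if $y\in\mathcal M_1$ satisfies*
$$
g(y)\le c_1R/n,\qquad s(y)\le c_1Rn^{-3/2},
$$
*then $\|S^n(y)-G_{p_{n,m}}(y)\|\le Re^{-m^2/4n}$ for every $m\ge0$.*

*Proof.* Translate so that $y=0$, and write $g=g(y)$ and $b_0=P_2(0)$. The map $F=P_1P_2P_1$ agrees with $S$ on $\mathcal M_1$. Let $\Pi_1=DP_1(0)$ and $\Pi_2=DP_2(b_0)$ be the tangent projectors, and set
$$
Jx=\bigl((I-\Pi_1)x,\ (I-\Pi_2)\Pi_1x\bigr).
$$
Then $A=I-J^*J=\Pi_1\Pi_2\Pi_1$, so $\|J\|\le1$.

For complex $x$ in a ball of small absolute radius, put
$$
a=P_1x,\qquad b=P_2a,\qquad u(x)=(u^1,u^2)=(x-a,\ a-b).
$$
Cauchy's estimates bound the first two derivatives of the projections. Hence $a=\Pi_1x+O(\|x\|^2)$ and $b=b_0+\Pi_2\Pi_1x+O(g\|x\|+\|x\|^2)$. The holomorphic map $q(x)=u(0)+Jx-u(x)$ thus satisfies
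$$
\|q(x)\|\le C\|x\|(g+\|x\|). \tag{4.1}
$$

The identities $P_1a=a$, $DP_1(a)u^1=0$, and $DP_2(b)u^2=0$ hold for real $x$. They extend to complex $x$ by analytic continuation. In particular, $\Pi_iu^i=O(\|x\|\|u\|)$ for $i=1,2$. Expanding $F(x)=P_1(a-u^2)$ at $a$ gives
$$
\begin{aligned}
F(x)&=x-u^1-DP_1(a)u^2+O(\|u\|^2)\\
&=x-J^*u+O\bigl(\|u\|(\|x\|+\|u\|)\bigr).
\end{aligned}
$$
At $x=0$, this yields $\|J^*u(0)\|\le s(y)+Cg^2$. Therefore $F(x)=Ax+J^*q(x)+f(x)$, with $f$ holomorphic and
$$
\|f(x)\|\le s(y)+Cg^2+C\|u\|(\|x\|+\|u\|). \tag{4.2}
$$

Take $r=\beta/\sqrt n$ and $c_1=\beta^2$, where $0<\beta<1$. By (4.1), $\|q(x)\|\le C\beta r/\sqrt n$ for $\|x\|<r$. If $\|\Omega x\|<r$, then $\|Jx\|\le\beta/n$, and hence $\|u(x)\|\le C\beta/n$. Now (4.2) gives
$$
\|f(x)\|\le C\beta^2n^{-3/2}=C\beta r/n.
$$
Theorem 3.1 applies when $\beta$ is a sufficiently small absolute constant. ∎

The next algorithm chains such steps together. Its input $\Gamma$ is an upper bound for the total gap along the orbit, in units of $R$.

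> **Algorithm 1 (Extrapolated AP orbit).** The input is $y\in\mathcal M_1$, $n\ge1$, $\Gamma\ge1$, and $\varepsilon\in(0,1]$.
>
> 1. Set $c=c_1/12$, $\ell=3\Gamma+1+\log\bigl(2n^3/(c\varepsilon)\bigr)$, and $k=\min\{n,\lceil\Gamma/c\rceil\}$.
> 2. Compute $z=S^k(y)$.
> 3. While $k<n$, set $h=\min\{\lfloor ck/\Gamma\rfloor,\,n-k\}$ and $m=\lceil2\sqrt{h\ell}\rceil$, and update $z\leftarrow P_1G_{p_{h,m}}(z)$ and $k\leftarrow k+h$.
> 4. Return $z$.

**Theorem 4.2 (Square-root cost of an AP iterate).** *Suppose $y\in\mathcal M_1$, $g_0\le R/4$, and $\sum_{k<n}g_k\le\Gamma R$ with $\Gamma\ge1$. Algorithm 1 returns $z\in\mathcal M_1$ with $\|z-S^n(y)\|\le\varepsilon R$. The number of AP evaluations is at most*
$$
C\sqrt{\Gamma n\bigl(\Gamma+\log(n/\varepsilon)\bigr)}.
$$

*Proof.* We first estimate the exact orbit. Let $\Gamma/c\le k<n$ and $h_k=\lfloor ck/\Gamma\rfloor$, so that $1\le h_k\le k/2$. The gaps are nonincreasing, so
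$$
g_j\le\frac{\Gamma}{j+1}\le\frac{2c}{h_k},\qquad k-h_k\le j\le k.
$$
By (2.3), $s_{j+1}\le e^{3g_j}s_j$. Thus $s_k\le e^{6c}s_j\le2s_j$ for the same indices. Summing (2.2) over them gives $h_ks_k^2\le8g_{k-h_k}^2$. Hence
$$
g_k\le2c/h_k,\qquad s_k\le6c\,h_k^{-3/2}. \tag{4.3}
$$

Let $z_k$ be the point held by the algorithm at time $k$. At the skipped times, define $z_{k+i}=S^i(z_k)$ for the purpose of the proof. We show by induction that $E_k=\|z_k-y_k\|\le c\varepsilon n^{-2}$.

If this holds at the start of an extrapolation, then (4.3) and (2.3) give $g(z_k)\le3c/h_k$ and $s(z_k)\le12c\,h_k^{-3/2}$. Theorem 4.1 shows that $G_{p_{h,m}}(z_k)$ is within $e^{-\ell}$ of $S^h(z_k)\in\mathcal M_1$. Projecting onto $\mathcal M_1$ at most doubles this error. At every index we therefore have
$$
E_{j+1}\le e^{3(g_j+E_j)}E_j+2e^{-\ell}.
$$
Since $E_0=0$ and $3\sum_{i\le j}E_i\le1$, it follows that $E_{j+1}\le2ne^{3\Gamma+1-\ell}=c\varepsilon n^{-2}$. This closes the induction.

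Step 2 costs at most $C\min\{n,\Gamma\}\le C\sqrt{\Gamma n}$ evaluations. For $K\ge\Gamma/c$, at most $C\Gamma$ extrapolations start in $[K,2K)$, and each costs at most $C\sqrt{K\ell/\Gamma}$. Summing over dyadic intervals gives $C\sqrt{\Gamma n\ell}$. ∎

**Remark 4.3 (Arbitrary intersections).** The choice $\Gamma=1$ is valid whenever $d(y)\le R/(5\sqrt n)$. To see this, let $R=1$, $j<n$, and suppose $\sum_{k<j}g_k\le1$. Telescoping (2.4) gives $\sum_{k\le j}g_k^2\le e^3d_0^2$. Hence $\sum_{k\le j}g_k\le e^{3/2}\sqrt n\,d_0\le1$, and the claim follows by induction.

## 5. Computing the limiting map

**Standing hypotheses.** In this section, $\mathcal M$ is an embedded submanifold and the intersection is clean:
$$
T_z\mathcal M=T_z\mathcal M_1\cap T_z\mathcal M_2,\qquad z\in\mathcal M.
$$
The number $\theta\in(0,\pi/4]$ is a lower bound for the Friedrichs angles. With $\sigma=\sin\theta$, this means that
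$$
\operatorname{dist}(v,T_z\mathcal M_2)\ge\sigma\|v\|\qquad\text{for }v\in T_z\mathcal M_1\cap(T_z\mathcal M)^\perp.
$$
As in the introduction, $\rho=1-\sigma^2$ and $r_F=(1-\sigma)/(1+\sigma)$.

**Theorem 5.1 (The AP limit at the Chebyshev rate).** *Let $\operatorname{dist}(y,\mathcal M)\le R\sigma/64$, let $0<\varepsilon\le\theta/4$, and put $L=\log(1/\varepsilon)$. A point within $\varepsilon R$ of $\Psi(y)$ can be computed with at most*
$$
\frac{L}{\log(1/r_F)}+\frac C\theta\sqrt{L\log(L/\theta)} \tag{5.1}
$$
*AP evaluations. In particular, $O(L/\theta)$ evaluations suffice. The method uses only projections and affine combinations, with coefficients depending only on $\theta$ and $\varepsilon$.*

The method has two stages. Algorithm 1 first carries the orbit close to $\mathcal M$. A single Chebyshev combination then recovers the limit. The first stage requires a bound on the total gap.

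**Lemma 5.2 (Orbits in the tube).** *Let $R=1$ and $\mathcal U=\{y\in\mathcal M_1:d(y)\le\sigma/16\}$. For $y\in\mathcal U$,*
$$
d_k\le e^{-\sigma^2k/16}d_0,\qquad \sum_{k\ge0}g_k\le1,\qquad \|y_k-\Psi(y)\|\le32d_k/\sigma.
$$
*Moreover, $\Psi$ is $e^6$-Lipschitz on $\mathcal U$.*

*Proof.* Write $d=d(y)>0$ and $g=g(y)$. Let $z\in\mathcal M$ be nearest to $y$, and let $v$ be the projection of $y-z$ onto $T_z\mathcal M_1$. Then $v\perp T_z\mathcal M$, and $\|y-z-v\|\le d^2/2$ by (2.1). Since $\|P_2y-z\|\le2d$, (2.1) also gives $\operatorname{dist}(y-z,T_z\mathcal M_2)\le g+2d^2$. The angle bound yields $\sigma d\le g+3d^2$, so $g\ge\sigma d/2$.

It follows that $3g\le g^2/(2d^2)$. Hence (2.4) gives
$$
d(Sy)\le d\,e^{-g^2/4d^2}\le\min\bigl\{e^{-\sigma^2/16}d,\ d-\sigma g/16\bigr\}.
$$
Thus $\mathcal U$ is invariant and $\sum_{j\ge k}g_j\le16d_k/\sigma$. Together with $s_j\le2g_j$, this proves the three estimates. Multiplying (2.3) along two orbits gives the Lipschitz bound. ∎

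For the second stage, we use the classical polynomial
$$
p_m^\rho(\lambda)=\frac{T_m(2\lambda/\rho-1)}{T_m(2/\rho-1)},\qquad
\frac1{T_m(2/\rho-1)}=\frac{2r_F^m}{1+r_F^{2m}}.
$$
The map $G_{p_m^\rho}$ is one cycle of the affine-combination method in [16]. We show that, without restarts, it approximates the limit of ordinary AP on a neighborhood that shrinks only polynomially in $m$.

**Proposition 5.3 (One Chebyshev combination).** *There is an absolute constant $c_2>0$ such that, for $m\ge1$ and $y\in\mathcal M_1$ with $d(y)\le c_2R\theta^7m^{-6}$,*
$$
\|G_{p_m^\rho}(y)-\Psi(y)\|\le R\,r_F^m.
$$

*Proof.* Take $c_2$ small enough that the hypothesis implies $y\in\mathcal U$. Let $z=\Psi(y)$ and $x_k=y_k-z$. Write
$$
P_1P_2P_1(z+x)-z=Ax+N(x).
$$
The remainder $N$ is holomorphic and bounded by $C$ on a ball of absolute radius, with $N(0)=0$ and $DN(0)=0$. The operator $A=\Pi_1\Pi_2\Pi_1$ is formed from the tangent projectors at $z$. It is self-adjoint, equals the identity on $T_z\mathcal M$, and has spectrum in $[0,\rho]$ on $(T_z\mathcal M)^\perp$. Let $Q$ be the orthogonal projector onto the latter space. Since $x_k\to0$ geometrically, the orbit solves the Lyapunov–Perron equation
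$$
x=(A^kQx_0)_{k\ge0}+\mathcal LN(x), \tag{5.2}
$$
where
$$
(\mathcal Lw)_k=\sum_{j<k}A^{k-1-j}Qw_j-\sum_{j\ge k}(I-Q)w_j.
$$
We regard $Qx_0$ as fixed data in (5.2).

*A semigroup of ratios.* Put $\eta=\sigma^2/(6m^2)$. Let $K_t$ be the closed $t$-neighborhood of $[0,\rho]$ in $\mathbb C$, and let $\Sigma$ be the closed multiplicative semigroup generated by $K_{3\eta}$. Every point of $\Sigma$ has modulus at most $1-\sigma^2/2$. A product of $j$ generators lies within
$$
3\eta j(1-\sigma^2/2)^{j-1}\le6\eta/\sigma^2=m^{-2}
$$
of $[0,\rho]$. Since $\rho\ge1/2$, we get $\alpha(2\lambda/\rho-1)\le1+4m^{-2}$ on $\Sigma$. Therefore
$$
|p_m^\rho(\lambda)|\le2r_F^m\cosh\sqrt8\le18\,r_F^m,\qquad\lambda\in\Sigma. \tag{5.3}
$$

*Solving (5.2).* Consider the Banach space of sequences $w_k=\int_\Sigma\lambda^k\,d\mu(\lambda)$, $k\ge0$. Its norm $\|w\|_\Sigma$ is the infimum of the total variations of the representing vector measures $\mu$. Because $\Sigma$ is closed under products, the power-series argument of Lemma 3.2 gives
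$$
\|N(w)-N(w')\|_\Sigma\le C\max\{\|w\|_\Sigma,\|w'\|_\Sigma\}\,\|w-w'\|_\Sigma
$$
on a ball of absolute radius.

To bound $\mathcal L$, first take $w_k=\lambda^kv$ with $\lambda\in\Sigma$. The second sum in $\mathcal Lw$ equals $\lambda^k(I-Q)v/(1-\lambda)$. For the first sum, use (3.4) on the range of $Q$. Choose the contour $\partial K_{3\eta}$ if $\lambda\in K_{2\eta}$, and $\partial K_\eta$ otherwise. It lies in $\Sigma$, at distance at least $\eta$ from both $\lambda$ and $[0,\rho]$. Integration against $\mu$ then gives $\|\mathcal Lw\|_\Sigma\le C\eta^{-2}\|w\|_\Sigma$ for every $w$.

Cauchy's formula and Lemma 5.2 give
$$
\|(A^kQx_0)_k\|_\Sigma\le C\eta^{-1}\|x_0\|\le Cc_2\eta^2.
$$
For small $c_2$, the contraction principle yields a solution $\widetilde x$ of (5.2) with $\|\widetilde x\|_\Sigma\le Cc_2\eta^2\le1/18$.

*Identification with the orbit.* In the norm $\sup_ke^{\sigma^2k/16}\|w_k\|$, both $x$ and $\widetilde x$ have size at most $Cc_2\sigma^2$. Summing geometric series shows that $\mathcal L$ has norm at most $C\sigma^{-2}$. Subtracting the two equations (5.2) therefore gives $x=\widetilde x$ when $c_2$ is small.

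Finally, since $p_m^\rho(1)=1$, every measure $\mu$ representing $x$ satisfies $G_{p_m^\rho}(y)-z=\int_\Sigma p_m^\rho\,d\mu$. The result follows from (5.3). ∎

*Proof of Theorem 5.1.* Each projection at most doubles the distance to $\mathcal M$. After one AP step we may thus assume $y\in\mathcal U$. Put
$$
m=\Bigl\lceil\frac{\log(2/\varepsilon)}{\log(1/r_F)}\Bigr\rceil,\qquad
\delta=c_2\theta^7m^{-6},\qquad
n=\Bigl\lceil\frac{16}{\sigma^2}\log\frac2\delta\Bigr\rceil.
$$
By Lemma 5.2, $d_n\le\delta/2$ and Theorem 4.2 applies with $\Gamma=1$. Use it to find $z\in\mathcal M_1$ with
$$
\|z-y_n\|\le\varepsilon':=\tfrac12\min\{\delta,\ e^{-6}\varepsilon\}.
$$
Then $d(z)\le\delta$. Since $\Psi(y_n)=\Psi(y)$, we also have $\|\Psi(z)-\Psi(y)\|\le\varepsilon/2$. By Proposition 5.3, $G_{p_m^\rho}(z)$ is within $\varepsilon$ of $\Psi(y)$.

It remains to count evaluations. We have $m\le L/\log(1/r_F)+C/\theta$ and $n\le C\theta^{-2}\log(L/\theta)$. The condition $\varepsilon\le\theta/4$ gives $\log(L/\theta)\le2L$ and $\log(n/\varepsilon')\le CL$. The first stage therefore costs at most $C\sqrt{nL}$ evaluations, and the second costs $m$. This proves (5.1). ∎

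**Remark 5.4 (Induced retraction).** Taking $y=x+\xi$ with $x\in\mathcal M$ and small $\xi\in T_x\mathcal M$, Theorem 5.1 evaluates the AP retraction of [3] itself, to arbitrary accuracy at fixed $\xi$. For comparison, the restarted methods of [16] induce retractions that agree with it up to $O(\|\xi\|^4)$.

## 6. Sharpness of the rate, the radius, and the regularity

### 6.1. Rate and radius

The leading term of (5.1) is optimal by a result of Han et al. [7, Lemma 3.3 and Theorem 3.5]. They consider deterministic methods that make $2j+1$ projections onto two affine subspaces, with nonzero principal angles in $[\theta,\pi/2]$. In sufficiently large dimension, the minimax Douglas–Rachford residual, relative to the initial distance from the Douglas–Rachford fixed-point set, is
$$
\min_{\deg p\le j,\ p(1)=1}\ \max_{t\in[0,\rho]}\sqrt{1-t}\,|p(t)|.
$$
By the Chebyshev minimax property, this is at least $\sigma r_F^{\,j}$. The residual of a point is at most its distance to $\mathcal M$. Also, one projection takes a point at distance $\delta$ from the fixed-point set to within $\delta$ of $\mathcal M$. Hence a deterministic method that uses $j$ AP evaluations from distance $\delta$ has worst-case error at least $\delta\sigma r_F^{\,j}$.

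For the radius, let $\mathcal M_2$ be the unit sphere and $\mathcal M_1=\{x:\langle a,x\rangle=\cos\theta\}$ with $\|a\|=1$. Assumption 2.1 holds with an absolute $R$, and the Friedrichs angle is $\theta$. The point $(\cos\theta)a$ is fixed by AP and lies at distance $\sin\theta$ from $\mathcal M$. Thus AP need not converge to $\mathcal M$ on a tube of larger order than $\theta R$.

### 6.2. Finite smoothness

In $\mathbb R^3$, let
$$
\mathcal M_1=\{(u,v,v\tan\theta)\},\qquad \mathcal M_2=\{(u,v,\psi(u,v))\},\qquad y=\delta(0,\cos\theta,\sin\theta).
$$
Call $\psi\in C_c^\infty(\mathbb R^2)$ *$\nu$-admissible* if

- $\|D^j\psi\|\le1/4$ for $0\le j\le\nu$;
- $\psi$ vanishes near the $u$-axis, and $\mathcal M$ equals that axis;
- AP from $y$ converges to a point of $\mathcal M$.

The intersection is then clean with Friedrichs angle $\theta$. An algorithm knows $\mathcal M_1$ and $y$, and may query $P_2$ at any point whose third coordinate lies in $[-1,1]$. The proof below adapts the hidden-bump argument used in the complexity theory of initial-value problems [10].

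**Theorem 6.1 (Lower bound under finite smoothness).** *Let $\nu\ge2$, $0<\theta\le\pi/4$, and $0<\delta\le1$. There is $c_\nu>0$, depending only on $\nu$, such that the following holds for $\varepsilon\le c_\nu(\delta\theta^2)^{2\nu}$. Suppose a randomized algorithm makes at most $Q\ge1$ queries and, for every $\nu$-admissible $\psi$, returns a point within $\varepsilon$ of $\Psi(y)$ with probability at least $2/3$. Then*
$$
Q\ge\frac{\log(1/\varepsilon)}{16\,\nu\,\theta^2}.
$$

*Proof.* For a query $(p,t)\in\mathbb R^2\times[-1,1]$, the function $p'\mapsto\|p-p'\|^2+(t-\psi(p'))^2$ is strongly convex. Its critical point determines the projection. In particular, $P_2(p,t)=(p,0)$ whenever $\psi(p)=0$ and $\nabla\psi(p)=0$.

For $\psi=0$, the orbit is $y_k=(0,v_k,h_k)$, where $v_k=\delta\rho^k\cos\theta$ and $h_k=v_k\tan\theta$. Put $r_k=(v_k-v_{k+1})/2=\sigma^2v_k/2$. The open discs $D_k$ with centers $(0,v_k)$ and radii $r_k$ are disjoint.

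Fix a smooth function $\chi$ supported in the open unit disc, with $\chi(u,v)=u$ on the disc of radius $1/2$. Choose $b_\nu>0$ so that $b_\nu\|D^j\chi\|\le1/4$ for $0\le j\le\nu$, and define
$$
\psi_{k,\pm}(u,v)=\pm b_\nu r_k^\nu\,\chi\Bigl(\frac u{r_k},\frac{v-v_k}{r_k}\Bigr).
$$
These functions satisfy the derivative bounds. On $D_k$ we have $|\psi_{k,\pm}|\le r_k<v\tan\theta$, so the intersection is unchanged.

For $\psi_{k,\pm}$, the orbit is unchanged up to $y_k$. Put $\beta=b_\nu r_k^{\nu-1}$ and $u_k=\beta h_k/(1+\beta^2)$. Since $u_k<r_k/2$,
$$
P_2y_k=(\pm u_k,\ v_k,\ \beta u_k).
$$
The next iterate has second coordinate $v_k-2r_k+\beta u_k\sigma\cos\theta<v_k-r_k$. From then on, the orbit avoids $D_k$ and its first coordinate is constant. Thus $\psi_{k,\pm}$ is admissible and $\Psi(y)=(\pm u_k,0,0)$. Since $h_k\ge r_k\ge\delta\theta^2\rho^k/4$, a suitable $c_\nu$ gives
$$
u_k\ge\tfrac12b_\nu r_k^\nu\ge\sqrt\varepsilon\,\rho^{\nu k}. \tag{6.1}
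$$

Choose $k\in\{0,\dots,4Q-1\}$ and the sign uniformly at random. Fix the algorithm's random seed and run it with $\psi=0$. Its queries lie over at most $Q$ of the discs. For each of the remaining discs, it returns the same output for both signs. If $u_k>\varepsilon$ for all $k<4Q$, its average failure probability is therefore at least $3/8>1/3$, a contradiction.

Hence $u_k\le\varepsilon$ for some $k<4Q$, and (6.1) gives $\rho^{4\nu Q}\le\sqrt\varepsilon$. The claim follows from $\log(1/\rho)\le\tan^2\theta\le2\theta^2$. ∎

In these examples the algorithm already knows $\mathcal M$ and the metric projection of $y$ onto it. The entire cost comes from determining which point AP selects.

## 7. Conclusion

On analytic manifolds, acceleration need not change the limit of alternating projections. That limit can be computed at the same leading cost as for two subspaces, on a tube of optimal order. With only $\nu$ bounded derivatives, the possible speedup at high accuracy is $O(\nu)$, regardless of the angle. The upper bounds rest on Theorem 3.1, which transfers the Newman–Rivlin approximation to nonlinear iterations with the same coefficients and with absolute constants. We have not determined whether the lower bound of Theorem 6.1 is attained for each $\nu$, or whether the leading constant in (5.1) can be kept in polylogarithmic precision.

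## Appendix A. Finite precision

The coefficients in (1.1) can grow exponentially with the degree, so direct evaluation needs a number of digits proportional to the degree. The following variant instead carries out the fixed-point iteration (3.6) at a few times only, in the manner of exponential collocation methods [9].

**Proposition A.1 (Stable extrapolation).** *Under the hypotheses of Theorem 3.1, let $0<\varepsilon\le1/2$ and $\ell=\log(2n/\varepsilon)$. Then $F^n(0)$ can be computed within $\varepsilon r$ using $O(\sqrt n\,\ell^5)$ evaluations of $F$ and products with $A$. Each evaluation, product, and vector operation may have error $re^{-C\ell^2}$.*

*Proof.* Let $\Lambda\ge1$ be an integer. Partition $\{0,\dots,n\}$ into $O(\ell)$ progressions $\{K+2j:0\le j\le K/6\}$, truncated at $n$. On each, expand $\lambda^{K+2j}=\lambda^K(1+(\lambda^2-1))^j$ by the binomial theorem, and keep the terms of order at most $\Lambda$. This gives a polynomial in $j$ of degree at most $\Lambda$. Since $1+|1-\lambda^2|=2\alpha^2-|\lambda|^2$, the error is at most
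$$
e^{-\Lambda}|\lambda|^K\bigl(1+e|1-\lambda^2|\bigr)^j
\le e^{-\Lambda}|\lambda|^{K-6j}\bigl(|\lambda|^2(2\alpha^2-|\lambda|^2)\bigr)^{3j}
\le e^{-\Lambda}\alpha^{2n}.
$$
Every sequence $w$ is therefore uniformly within $e^{-\Lambda}\|w\|_{(0)}$ of a piecewise polynomial sequence.

The scalar piecewise polynomial sequences form a space of dimension $D\le\min\{n+1,C\Lambda\ell\}$. Choose nodes $k_1,\dots,k_D$ that maximize the modulus of its interpolation determinant. The associated Lagrange functions $L_i$ satisfy $|L_i|\le1$, so the interpolation error is at most $(D+1)e^{-\Lambda}\|w\|_{(0)}$.

Let $x$ be an exact iterate of $\Phi$, started from the zero sequence. Then $w=F(x)-Ax$ satisfies $\|w\|_{(0)}\le r$. At the nodes and at $k=n$, approximate $\Phi(x)_k$ by
$$
\sum_{i=1}^D\sum_{j<k}L_i(j)\,p_{k-1-j,m}(A)\,w_{k_i},\qquad m=\min\bigl\{n,\lceil2\sqrt{n\Lambda}\rceil\bigr\},
$$
with $p_{0,m}=1$. By Lemma 2.3, each power of $A$ is replaced with error at most $3e^{-\Lambda}$. Each polynomial used is a convex combination of $T_0,\dots,T_m$. The vectors $T_s(A)w_{k_i}$ come from the three-term recurrence, which amplifies errors by at most $(m+1)^2$. One application of $\Phi$ thus costs $O(Dm)$ evaluations and products.

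By Cauchy's estimates, $F-A$ is $C$-Lipschitz on $\{\|\Omega x\|\le r/2\}$, and the exact iterates satisfy $\|\Omega x_k\|\le r/6$. Suppose each operation has error at most $re^{-\Lambda}$. An error $E\le r/(6\sqrt n)$ at the nodes then becomes at most $(2n)^C(E+re^{-\Lambda})$ after one application. Since $\Phi$ is a $1/2$-contraction, $O(\ell)$ applications suffice. Taking $\Lambda$ to be a sufficiently large multiple of $\ell^2$ keeps all these errors below $\varepsilon r/(6\sqrt n)$. The total cost is $O(\ell Dm)=O(\sqrt n\,\ell^5)$. ∎

For AP, $A=\Pi_1\Pi_2\Pi_1$, and each factor is approximated by a difference quotient of a projection. Proposition A.1 can therefore replace each affine combination in Algorithm 1. In the setting of Theorem 5.1, Lemma 5.2 shows that it is enough to run that algorithm to $n=O(\theta^{-2}L)$. This computes $\Psi(y)$ within $\varepsilon R$ from $O(\theta^{-1}L^{11/2})$ projections, each accurate to $O(L^2)$ digits. Background on the invariant-manifold equation (5.2), which this variant does not need, can be found in [8].
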